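# The Sample Complexity of Constrained Convex Optimization under Interpolation, Attained by Averaging Frank–Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of constrained stochastic convex optimization under interpolation for every compact convex feasible set, every norm and every sample size $n$. The upper and lower bounds agree up to powers of $\log n$, uniformly in the dimension. Let $r_n$ be the Rademacher complexity of linear functions on the feasible set, and let $\tau_k$ be the largest margin with which the set shatters $k$ linear functions. Without interpolation, the error is of order $r_n$. A weak growth condition improves it to $r_n^2$. Interpolation alone, with no smoothness or growth condition, gives $\max_{k\le n}k\tau_k/n$. One procedure attains all three rates: minimize the training loss on random halves of the data, for example by Frank–Wolfe, and average the results. It uses no projection, no regularizer and no knowledge of the norm.

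## 1 Introduction

We study the problem

$$
f^*=\min_{x\in\Omega}\ \{f(x):=\mathbb E_\xi F(x,\xi)\},\tag{1}
$$

where $\Omega\subset\mathbb R^d$ is compact and convex and each loss $F(\cdot,\xi)$ is convex. Over-parametrized learning gives this problem two special features. The dimension $d$ may be much larger than the number $n$ of samples, and a single point may minimize almost every loss. The second feature is called *interpolation*. When projection onto $\Omega$ is expensive, one prefers conditional gradient (Frank–Wolfe) methods, which access $\Omega$ through a linear minimization oracle (LMO) [1].

Xiao, Balasubramanian and Ghadimi [2] asked what interpolation gains in this setting. For smooth Euclidean problems satisfying a variance-based weak growth condition, they reached error $\epsilon$ with $O(\epsilon^{-2})$ samples by stochastic Frank–Wolfe, and with $O(\epsilon^{-1.5})$ samples by gradient sliding. Under such a condition, methods using prox-mappings need $O(\epsilon^{-1})$ samples, with a constant set by a strongly convex distance-generating function [3]. For nonsmooth losses, recent work on cutting-plane games and small-loss regret [4–7] gives error $O(\sqrt d/n)$ in the Euclidean norm. This improves on $n^{-1/2}$ only when $n>d$. With exact gradients, a small feasible set can be exploited through Steiner points or the sequential fat-shattering dimension [8–10].

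These results do not determine the answer for a given set in the over-parametrized regime, and the two standard techniques cannot do so. Uniform convergence handles losses of a scalar prediction [11], but fails for general convex losses [12, 13]. Online methods handle general convex losses, but pay for sequential complexity [14], which can be arbitrarily larger than statistical complexity. Section 2.3 illustrates both obstacles.

We therefore ask: *for a given feasible set, how much does interpolation reduce the number of samples needed, and can a projection-free method obtain the full reduction?* We answer in terms of the quantities $r_n$ and $\tau_k$ defined in Section 2.2.

1. Under the growth condition of [2], in any norm, the minimax error is $O(r_n^2)$. This is tight on every set up to a factor $\log^2n$ (Theorem 4).
2. For Lipschitz losses with a common minimizer, the minimax error is $\max_{k\le n}k\tau_k/n$, again up to $\log^2n$. Without interpolation it is $\Theta(r_n)$. We also determine it at every intermediate distance from interpolation (Theorem 5).
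3. All these rates are attained by averaging *arbitrary* approximate empirical minimizers over half-samples. For smooth losses, independent runs of plain Frank–Wolfe suffice.

The main step is a linearization (Lemma 6). After averaging, each loss can be replaced by one affine function that does not depend on which half of the data was used. The analysis then needs uniform convergence only for affine functions.

Averaging over subsamples is a form of Breiman's bagging [15], which is also known to give optimal binary classifiers [16]. Soloff, Barber and Willett proved that bagging stabilizes any bounded algorithm with values in a Hilbert space [17]. Our Lemma 7 is a version of their bound for arbitrary norms. Its use of correlations with random signs is related to the argument of [18].

Our optimality statements concern independent samples. The algorithm revisits each sample, and we do not claim that its numbers of gradient evaluations or LMO calls are optimal.

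## 2 Preliminaries and Assumptions

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Let $D>0$ be the diameter of $\Omega$, let $h(g)=\max_{x\in\Omega}\langle g,x\rangle$, and let $x^*$ solve (1). The letters $c,C$ denote positive universal constants, and logarithms are natural. The first assumption is in force throughout.

**Assumption 1.** Each $F(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex, and $\mathbb E|F(x,\xi)|<\infty$ for every $x$. We write $\nabla F$ for a measurable choice of subgradient.

The second is needed only to run Frank–Wolfe directly on the training loss.

**Assumption 2.** Almost surely, $\|\nabla F(x,\xi)-\nabla F(y,\xi)\|_*\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

### 2.1 Interpolation Conditions in the Constrained Setting

**Assumption 3 (Weak growth).** The function $f$ has an $L$-Lipschitz gradient on $\Omega$, and for all $x\in\Omega$,

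$$
\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|_*^2\le 2\rho L\,[f(x)-f^*]+\sigma^2 .
$$

For $\sigma=0$ and the Euclidean norm, this is the variance-based condition of [2]. It allows $\nabla f(x^*)\ne0$.

**Assumption 4 (Interpolation up to $\Delta$).** Almost surely $\|\nabla F(x,\xi)\|_*\le G$ on $\Omega$, and

$$
f^*-\mathbb E\min_{x\in\Omega}F(x,\xi)\le\Delta .
$$

The case $\Delta=0$ says exactly that $x^*$ minimizes almost every loss over $\Omega$. The case $\Delta=\infty$ imposes no interpolation. Exact interpolation does not make the gradient noise vanish. For example, the losses $x_1$ and $x_2$ on $[0,1]^2$ share a minimizer, but their gradients differ everywhere. For smooth losses we have the following standard relation.

**Proposition 1.** Assumption 2 implies Assumption 3 with $\rho=8$ and $\sigma^2=2\,\mathbb E\|\nabla F(x^*,\xi)-\nabla f(x^*)\|_*^2$.

### 2.2 Two Measures of the Feasible Set

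Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and define

$$
r_n=\frac1n\max_{\|g_i\|_*\le1}\mathbb E\,h\Big(\sum_{i=1}^n\varepsilon_ig_i\Big).
$$

Say that $\Omega$ *shatters $k$ functions with margin $\tau$* if there are affine functions $\lambda_1,\dots,\lambda_k$ with $\|\nabla\lambda_i\|_*\le1$ such that, for every $s\in\{\pm1\}^k$, some $x\in\Omega$ satisfies $s_i\lambda_i(x)\ge\tau$ for all $i$. Let $\tau_k$ be the largest such margin, and put

$$
\Gamma_n=\max_{1\le k\le n}\frac{k\,\tau_k}{n}.
$$

We have $\tau_1=D/2$, and both $\tau_k$ and $\Gamma_n$ are nonincreasing. For a shattered family, the compact convex set $\lambda(\Omega)\subset\mathbb R^k$ has support function at least $\tau\|\cdot\|_1$. Hence

$$
[-\tau,\tau]^k\subset\lambda(\Omega).\tag{2}
$$

In particular, $\tau_k=0$ for $k>d$.

The *minimax error* $\mathfrak M_n$ of a problem class is the infimum, over procedures, of the worst value of $\mathbb Ef(\hat x)-f^*$ in the class. A procedure may be randomized. It knows $\Omega$, sees $n$ independent losses in full, and returns $\hat x\in\Omega$. Lower bounds on $\mathfrak M_n$ therefore also apply to $n$ calls of a stochastic first-order or zeroth-order oracle.

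### 2.3 Motivating Examples

**A single interpolating solution can fail.** This example follows [12, 13]. Let $\Omega$ be the simplex whose coordinates are indexed by the subsets $S\subset[2n]$. Let $\xi$ be uniform on $[2n]$, and set $F(x,\xi)=\frac12\sum_{S\not\ni\xi}x_S^2$. The losses are 1-smooth in the Euclidean norm, and all vanish at the vertex indexed by $[2n]$. Yet the vertex indexed by the set of observed samples has zero training loss and risk at least $1/4$.

**Online guarantees can be vacuous.** Consider the isotonic constraint $\Omega_{\rm iso}=\{0\le x_1\le\dots\le x_d\le1\}$, with the $\ell_\infty$ norm and $d\ge2^n$. An adversary can conduct a binary search using the losses $x_j$ and $1-x_j$. It charges an online learner at least $1/2$ in each of $n$ rounds, while some step vector has zero loss throughout. Theorem 5 nevertheless gives error $O(\log^2n/n)$ on this set under interpolation, for every $d$.

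**Proposition 2.** Let $k\le d$.

(a) In the Euclidean norm, $\tau_k\le Cw_k/k$. Here $w_k$ is the maximum of $\mathbb E\,h(PZ)$ over orthogonal projections $P$ of rank $k$, and $Z$ is a standard Gaussian vector.

(b) In the Euclidean norm, the ellipsoid $\{\sum_jj^{2b}x_j^2\le1\}$ with $0\le b<1/2$ satisfies $k^{-1/2-b}\le\tau_k\le C_bk^{-1/2-b}$. The unit $\ell_1$ ball satisfies $1/k\le\tau_k\le C\sqrt{\log(2k)}/k$.

(c) In the $\ell_\infty$ norm, $\Omega_{\rm iso}$ satisfies $1/(2k)\le\tau_k\le C/k$.

For all the sets in (b) and (c), $r_n=\Theta(n^{-1/2})$.

## 3 Optimal Sample Complexities

### 3.1 Averaged Frank–Wolfe

We take $n=2m-1$ odd, discarding one sample if necessary. For an index set $I$ of size $m$, let $f_I=\frac1m\sum_{i\in I}F(\cdot,\xi_i)$. A *$\delta$-solver* is any measurable map that sends $(\xi_i)_{i\in I}$, listed in order, to a point $x_I\in\Omega$ with $f_I(x_I)\le\min_\Omega f_I+\delta$. Its *half-sample average* is

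$$
\bar x=\binom nm^{-1}\sum_{I\subset[n],\ |I|=m}x_I ,
$$

and we write $\mathcal E=\mathbb Ef(\bar x)-f^*$. Algorithm 1 is a Monte Carlo implementation.

> **Algorithm 1: Averaged Frank–Wolfe**
>
> **Input:** samples $\xi_1,\dots,\xi_n$, a point $x_0\in\Omega$, integers $B$ and $T$.
>
> For $b=1,\dots,B$, independently:
>
> 1. Draw a uniformly random $I\subset[n]$ of size $m$.
> 2. For $t=1,\dots,T$, compute $d_t\in\arg\min_{v\in\Omega}\langle\nabla f_I(x_{t-1}),v\rangle$ by a fixed tie-breaking rule, and set $x_t=x_{t-1}+\frac2{t+1}(d_t-x_{t-1})$.
> 3. Set $x^{(b)}=x_T$.
>
> **Output:** $\hat x=\frac1B\sum_bx^{(b)}$.

**Proposition 3.**

(a) Under Assumption 2, step 2 is a $\delta$-solver with $\delta=2LD^2/(T+1)$, and $\mathbb Ef(\hat x)\le\mathbb Ef(\bar x)+LD^2/(2B)$.

(b) Under Assumption 4, with any solver in place of step 2, $\mathbb Ef(\hat x)\le\mathbb Ef(\bar x)+GD\sqrt{d/B}$. In the Euclidean norm, $d$ may be replaced by 1.

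For nonsmooth losses, one projection-free solver is Frank–Wolfe applied to a smoothing of $f_I$. By Proposition 3, it suffices to bound $\mathcal E$.

### 3.2 Rates under the Growth Condition

**Theorem 4.** Consider problem (1) under Assumption 3, for any $\Omega$ and any norm.

(a) The half-sample average of every $\delta$-solver satisfies

$$
\mathcal E\le 32(2\rho+1)L\,r_n^2+12\,\sigma r_n+2\delta .
$$

If Assumption 2 also holds and $B=T=\lceil9LD^2/\epsilon\rceil$, Algorithm 1 therefore has expected error at most $32(2\rho+1)Lr_n^2+12\sigma r_n+\epsilon/2$.

(b) If $\rho\ge4$, then, even among problems satisfying Assumption 2,

$$
\mathfrak M_n\ \ge\ \max\Big\{\frac L8\max_{k\le n}\frac{k\tau_k^2}{n},\ \frac{\sigma r_n}{12}\Big\}\ \ge\ c\Big(\frac{Lr_n^2}{\log^2(en)}+\sigma r_n\Big).
$$

Thus, for fixed $\rho$, removing the noise at the optimum squares the rate in every geometry. Whenever $r_n=O(n^{-1/2})$ and $\sigma=0$, Algorithm 1 needs $O(\epsilon^{-1})$ samples, and the term $k=1$ in (b) shows that this is optimal.

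In the Euclidean norm, that rate was already available with prox-mappings [3]. Part (a) also covers sets such as $\Omega_{\rm iso}$, where online methods have no dimension-free regret bound. It extends the optimistic rates of [11] from scalar predictions to general convex losses, with no logarithmic factor.

### 3.3 Rates under Interpolation Alone

We now drop both smoothness and the growth condition.

**Theorem 5.** Consider problem (1) under Assumption 4, for any $\Omega$ and any norm. The following upper bounds on $\mathcal E$ hold for every $\delta$-solver.

(a) *Exact interpolation.* If $\Delta=0$, then

$$
\mathcal E\le\frac{28\,G}{n+1}\sum_{k=1}^{n+1}\tau_k\log\frac{e(n+1)}k+m\delta ,
$$

and

$$
\tfrac14\,G\,\Gamma_n\le\mathfrak M_n\le28\,G\,\Gamma_n\log^2\big(e(n+1)\big).
$$

(b) *No interpolation.* If $\Delta=\infty$, then $\mathcal E\le6Gr_n+\delta$, and

$$
\tfrac16\,Gr_n\le\mathfrak M_n\le6\,Gr_n .
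$$

(c) *Approximate interpolation.* For any $\Delta\ge0$, define

$$
\Lambda_n=\max_{k\le n}\left\{\frac knG\tau_k+\sqrt{\frac knG\tau_k\,\min\{\Delta,G\tau_k\}}\right\}.
$$

Then $\mathcal E\le C\Lambda_n\log^4(en)+2\delta$ and $\mathfrak M_n\ge c\Lambda_n$.

If $\tau_k\asymp k^{-a}$ with $a<1$, the sum in (a) gives the rate $n^{-a}$, and the bounds match without logarithms. Combining the theorems with Proposition 2 gives the following minimax errors, uniformly over $d\ge n$. The notation $\tilde\Theta$ hides only powers of $\log n$.

| Feasible set and norm | No interpolation | Interpolation, Lipschitz losses | Weak growth, $\sigma=0$ |
|---|---|---|---|
| Euclidean ball, $\ell_2$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1})$ |
| Ellipsoid with $0<b<1/2$, $\ell_2$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2-b})$ | $\Theta(n^{-1})$ |
| $\ell_1$ ball, $\ell_2$ | $\Theta(n^{-1/2})$ | $\tilde\Theta(n^{-1})$ | $\Theta(n^{-1})$ |
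| $\Omega_{\rm iso}$, $\ell_\infty$ | $\Theta(n^{-1/2})$ | $\tilde\Theta(n^{-1})$ | $\Theta(n^{-1})$ |

For nonsmooth over-parametrized problems, the constraint therefore decides whether interpolation helps. It gains nothing on a Euclidean ball and nearly squares the rate on an $\ell_1$ ball.

The lower bounds are standard constructions from learning theory; see [14] for bounds of this kind. They use only linear, hinge and squared-hinge losses. The upper bounds show that, on every feasible set, general convex losses are no harder than these, up to the stated logarithms.

## 4 Discussions

Algorithm 1 commutes with invertible affine changes of variables and never uses the norm. Its guarantees therefore hold in all norms simultaneously. Convexity of the individual losses is essential to our proof, whereas the first-order results of [2] require only convexity of $f$.

For smooth losses, the algorithm makes $O(\epsilon^{-2})$ LMO calls in $O(\epsilon^{-1})$ parallel rounds, and it evaluates $O(n\epsilon^{-2})$ gradients of stored losses. We do not know whether the same sample bounds can be reached in every geometry with $O(\epsilon^{-1})$ LMO calls in total. The exact logarithmic factors in Theorems 4 and 5 also remain open.

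---

# Supplementary Document

## A Proof of Theorem 4(a)

For the analysis, draw one additional sample, so that there are $N=n+1=2m$ in all. Let $\mathbb E_I$ denote the average over subsets $I\subset[N]$ of size $m$, with the samples fixed. Put $s_i=1$ if $i\notin I$ and $s_i=-1$ if $i\in I$. Define

$$
a=\mathbb E_I\,x_I,\qquad a_i=\mathbb E_I[x_I\mid i\notin I],\qquad z_i=a_i-a=\mathbb E_I[s_ix_I].
$$

Since $\sum_is_i=0$, we have $\sum_iz_i=0$. Finally, define

$$
g_i=\nabla F(a_i,\xi_i),\qquad \ell_i(x)=F(a_i,\xi_i)+\langle g_i,x-a_i\rangle\le F(x,\xi_i).
$$

The affine functions $\ell_i$ depend on all the samples, but they do not depend on $I$.

**Lemma 6 (Linearization).** For every $\delta$-solver,

$$
\mathbb Ef(\bar x)=\frac1m\,\mathbb E\,\mathbb E_I\sum_{i\notin I}\ell_i(x_I),
\qquad
\frac1m\,\mathbb E\,\mathbb E_I\sum_{i\in I}F(x_I,\xi_i)\le f^*+\delta .\tag{3}
$$

Consequently,

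$$
\mathcal E\le\delta+\frac2N\,\mathbb E\sum_{i=1}^N\langle g_i,z_i\rangle .\tag{4}
$$

**Proof.** The point $a_i$ is the half-sample average computed from the $n$ samples other than $\xi_i$. It has the law of $\bar x$ and is independent of $\xi_i$, so $\mathbb EF(a_i,\xi_i)=\mathbb Ef(\bar x)$. Because $\ell_i$ is affine and does not depend on $I$,

$$
\mathbb E_I\big[\mathbf 1_{\{i\notin I\}}\ell_i(x_I)\big]=\tfrac12\ell_i(a_i)=\tfrac12F(a_i,\xi_i).
$$

Summing over $i$ gives the identity in (3). The inequality follows from $f_I(x_I)\le f_I(x^*)+\delta$.

Subtracting the two relations and using $\ell_i\le F(\cdot,\xi_i)$ gives

$$
\mathcal E\le\delta+\frac1m\,\mathbb E\,\mathbb E_I\sum_is_i\ell_i(x_I).
$$

Since $\mathbb E_Is_i=0$, we have $\mathbb E_I[s_i\ell_i(x_I)]=\langle g_i,z_i\rangle$. This proves (4). ∎

We will use two elementary facts about random signs.

*Pairing.* A uniform $I$ can be generated by choosing a uniform perfect matching $\{p_j,q_j\}_{j\le m}$ of $[N]$, and then selecting one element of each pair by an independent fair coin. Given the matching, for any scalars or vectors $y_i$,

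$$
\sum_{i=1}^Ns_iy_i=\sum_{j=1}^m\varepsilon_j(y_{p_j}-y_{q_j}).\tag{5}
$$

*Replication.* Let $S_j$ be independent sums of $k_j$ uniform signs, and let $0\le c_j\le\mathbb E|S_j|$. For any vectors $v_j$,

$$
\mathbb E\,h\Big(\sum_jS_jv_j\Big)\ge\mathbb E\,h\Big(\sum_j\varepsilon_jc_jv_j\Big).\tag{6}
$$

To see this, write $S_j$ in law as $\varepsilon_j|S_j|$ and apply Jensen's inequality to the magnitudes. The right side of (6) is even and convex in each $c_j$, so it is nondecreasing for $c_j\ge0$. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{k_j/2}$.

**Lemma 7 (Stability).** For any choice of the points $x_I\in\Omega$,

$$
\frac1N\sum_{i=1}^N\|z_i\|^2\le8r_n^2 .
$$

**Proof.** By duality, it suffices to show that $\sum_i\langle y_i,z_i\rangle\le\sqrt8\,Nr_n$ whenever $\sum_i\|y_i\|_*^2\le N$. We have

$$
\sum_i\langle y_i,z_i\rangle=\mathbb E_I\Big\langle\sum_is_iy_i,\,x_I\Big\rangle\le\mathbb E_I\,h\Big(\sum_is_iy_i\Big).
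$$

Condition on the matching in (5), and put $u_j=y_{p_j}-y_{q_j}$. Then $\sum_j\|u_j\|_*^2\le4m$. Omit the zero vectors, and set

$$
k_j=\big\lceil\|u_j\|_*^2/4\big\rceil,\qquad v_j=\frac{u_j}{2\sqrt{k_j}}.
$$

Then $\|v_j\|_*\le1$ and $\sum_jk_j\le2m-1=n$. List each $v_j$ exactly $k_j$ times, and pad the list to length $n$ with zeros. The definition of $r_n$, followed by (6) with $c_j=\sqrt{k_j/2}$, gives

$$
nr_n\ge\mathbb E\,h\Big(\sum_jS_jv_j\Big)\ge\frac1{\sqrt8}\,\mathbb E\,h\Big(\sum_j\varepsilon_ju_j\Big).
$$

Averaging over the matching finishes the proof. ∎

**Proof of Theorem 4(a).** Let $e_i=g_i-\nabla f(a_i)$, and substitute

$$
g_i=e_i+[\nabla f(a_i)-\nabla f(a)]+\nabla f(a)
$$

into (4). The last term contributes zero because $\sum_iz_i=0$. By Lemma 7, the middle term contributes at most $\frac{2L}N\mathbb E\sum_i\|z_i\|^2\le16Lr_n^2$.

Since $a_i$ is independent of $\xi_i$, Assumption 3 gives $\mathbb E\|e_i\|_*^2\le2\rho L\mathcal E+\sigma^2$. By Cauchy–Schwarz and Lemma 7, the first term contributes at most

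$$
\sqrt{32}\,r_n\sqrt{2\rho L\mathcal E+\sigma^2}\le\tfrac12\mathcal E+32\rho Lr_n^2+6\sigma r_n .
$$

Rearranging gives the bound on $\mathcal E$. The claim for Algorithm 1 follows from Proposition 3(a), since $4LD^2/(T+1)+LD^2/(2B)\le\epsilon/2$. ∎

## B Proof of the Upper Bounds in Theorem 5

Part (b) follows from (4) and Lemma 7, which give $\mathcal E\le\delta+2\sqrt8\,Gr_n$.

For (a) and (c), subtract from each loss its minimum over $\Omega$. This leaves the excess risk unchanged, and we keep the same points $x_I$. We may thus assume that $\min_\Omega F(\cdot,\xi)=0$ and $f^*\le\Delta$.

### B.1 Exact Interpolation

The next lemma is a counting form of the Vapnik–Chervonenkis double-sample argument.

**Lemma 8.** Let $\psi_1,\dots,\psi_N$ be affine with $\|\nabla\psi_i\|_*\le G$. Suppose that $\psi_i(x_I)\le0$ whenever $i\in I$. For $\theta>0$, put

$$
V_I=\{i:\psi_i(x_I)>\theta\},\qquad k(\theta)=\#\{l\le N:2G\tau_l\ge\theta\}.
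$$

Then $\mathbb E_I|V_I|\le7\sum_{l=1}^{k(\theta)}\log(eN/l)$.

**Proof.** Write $k=k(\theta)$. Every $\psi_i$ is nonpositive somewhere on $\Omega$, so $\psi_i\le GD=2G\tau_1$ on $\Omega$. Hence all the sets $V_I$ are empty if $k=0$. Assume that $k\ge1$.

For $U\subset[N]$, let $\mathcal P(U)$ consist of the sets $J\subset U$ for which some $x\in\Omega$ satisfies

$$
\psi_i(x)>\theta\quad(i\in J),\qquad\psi_i(x)\le0\quad(i\in U\setminus J).
$$

If this set system shatters $l$ indices, the corresponding functions $(\psi_i-\theta/2)/G$ show that $\tau_l\ge\theta/(2G)$. Its VC dimension is therefore at most $k$. The Sauer–Shelah lemma gives

$$
|\mathcal P(U)|\le\Pi:=(eN/k)^k .
$$

Fix $j\ge1$, and consider the pairs $(I,J)$ with $J\subset V_I$ and $|J|=j$. Such a set $J$ is disjoint from $I$, and $x_I$ witnesses that $J\in\mathcal P(I\cup J)$. The map $(I,J)\mapsto(I\cup J,J)$ is injective, so

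$$
\binom Nm\,\mathbb E_I\binom{|V_I|}j\le\binom N{m+j}\Pi\le\binom Nm\Pi .
$$

Every integer $v\ge0$ satisfies $(v/j)^j\le1+\binom vj$. Jensen's inequality now gives $\mathbb E_I|V_I|\le j(1+\Pi)^{1/j}$. Choose $j=\lceil\log(1+\Pi)\rceil$. Since $\log\Pi\ge1$,

$$
\mathbb E_I|V_I|\le ej\le7\log\Pi=7k\log(eN/k)\le7\sum_{l=1}^k\log(eN/l).\qquad∎
$$

**Proof of the upper bounds in (a).** Almost surely, all the losses are nonnegative on $\Omega$ and vanish at $x^*$. Thus $\ell_i(x_I)\le F(x_I,\xi_i)\le m\delta$ for $i\in I$. Apply Lemma 8 to $\psi_i=\ell_i-m\delta$ and integrate over $\theta$:

$$
\mathbb E_I\sum_{i\notin I}\psi_i(x_I)_+\le7\int_0^\infty\sum_{l\le k(\theta)}\log\frac{eN}l\,d\theta=14\,G\sum_{l=1}^N\tau_l\log\frac{eN}l .
$$

The identity in (3) gives the stated bound on $\mathcal E$. To bound $\mathfrak M_n$, take $\delta=0$ and use $\tau_l\le N\Gamma_N/l$, $\Gamma_N\le\Gamma_n$ and $\sum_{l\le N}1/l\le\log(eN)$. ∎

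### B.2 Approximate Interpolation

For a bounded set $W\subset\mathbb R^p$, let $\operatorname{fat}_W(\theta)$ be the largest size of a coordinate set $J$ with the following property. There are levels $(t_i)_{i\in J}$ such that, for every $s\in\{\pm1\}^J$, some $w\in W$ satisfies $s_i(w_i-t_i)\ge\theta$ for all $i\in J$. We use two published results.

**Lemma 9.**

(a) [19] If every coordinate of $W$ varies in an interval of length at most $D$, and $0<\theta<D$, then $W$ has an $\ell_\infty$ cover of radius $\theta$ whose cardinality has logarithm at most

$$
C\big(1+\operatorname{fat}_W(\theta/4)\big)\log^2(epD/\theta).
$$

(b) [20, with Dudley's inequality]

$$
\mathbb E\sup_{w\in W}\sum_{i=1}^p\varepsilon_iw_i\le C\sqrt p\int_0^\infty\sqrt{\operatorname{fat}_W(\theta)}\,d\theta .
$$

**Proof of the upper bound in (c).** By scaling, take $G=1$. Put $u_i(x)=\ell_i(x)_+$, so that $u_i\le F(\cdot,\xi_i)$ on $\Omega$. Define

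$$
P=\frac1m\,\mathbb E\,\mathbb E_I\sum_{i\notin I}u_i(x_I),\qquad
Q=\frac1m\,\mathbb E\,\mathbb E_I\sum_{i\in I}u_i(x_I),\qquad X=(P-Q)_+ .
$$

By (3),

$$
\mathcal E\le X+\delta,\qquad P+Q\le X+2\Delta+2\delta .\tag{7}
$$

Fix the samples, and let $W=\{(\ell_i(x))_{i\le N}:x\in\Omega\}$. For $0\le j\le J:=\lceil\log_2N\rceil$, put

$$
\theta_j=2^{-j}D,\qquad k_j=\#\{k\le N:\tau_k\ge\theta_j/4\}.
$$

The integers $k_j$ are positive and nondecreasing. They satisfy $\theta_j\le4\tau_{k_j}$ and $\operatorname{fat}_W(\theta_j/4)\le k_j$. By Lemma 9(a), $W$ has covers $W_j$ of radius $\theta_j$ with $\log|W_j|\le Ck_j\log^2(eN)$. We may take $W_0$ to be a single point.

For $x\in\Omega$, choose an approximating point $w^j(x)\in W_j$, and define $u^j(x)=(w^j(x)-2\theta_j)_+$ coordinatewise. Then $|u_i^j(x)-u_i(x)|\le3\theta_j$, and $u_i^j(x)=0$ unless $u_i(x)>\theta_j$. The increment $y^j=u^j-u^{j-1}$ therefore has entries of size at most $9\theta_j$ and is supported where $u_i>\theta_j$. Hence

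$$
\|y^j(x)\|_2^2\le81\,\theta_j\min\Big\{N\theta_j,\ \sum_iu_i(x)\Big\}.\tag{8}
$$

As $x$ varies, $y^j(x)$ takes at most $|W_j||W_{j-1}|$ values. For each fixed $y\ne0$, (5) and Hoeffding's inequality give

$$
\Pr\nolimits_I\big(|\langle s,y\rangle|>t\|y\|_2\big)\le2e^{-t^2/4}.
$$

Let $M_j$ be the maximum of $|\langle s,y\rangle|/\|y\|_2$ over the nonzero values of $y^j$, or zero if there are none. A union bound gives $\mathbb E_IM_j^2\le Ck_j\log^2(eN)$.

Now expand $u=u^0+\sum_{j=1}^Jy^j+(u-u^J)$. The vector $u^0$ does not depend on $x$, so $\mathbb E_I\langle s,u^0\rangle=0$. Apply Cauchy–Schwarz and (8) to the increments, and then average over the samples using Jensen's inequality. This gives

$$
m(P-Q)=\mathbb E\,\mathbb E_I\langle s,u(x_I)\rangle
\le3N\theta_J+C\log(eN)\sum_{j=1}^J\sqrt{k_j\theta_j\min\{N\theta_j,\,m(P+Q)\}} .
$$

Since $\theta_J\le2\tau_1/N$ and $\theta_j\le4\tau_{k_j}$,

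$$
X\le12\,\Gamma_n+C\log^2(eN)\max_{k\le N}\sqrt{\frac kN\tau_k\min\{\tau_k,P+Q\}} .
$$

The maximum does not decrease when $N$ is replaced by $n$, because $\tau_N\le\tau_n$. Using (7) and $\Gamma_n\le\Lambda_n$, we obtain

$$
X\le C\log^2(eN)\Big(\Lambda_n+\sqrt{\Lambda_n(X+\delta)}\Big)\le C'\Lambda_n\log^4(eN)+\tfrac12(X+\delta).
$$

Thus $X\le2C'\Lambda_n\log^4(eN)+\delta$, and (7) completes the proof. ∎

## C Proof of the Lower Bounds

In each construction, the instance is indexed by a uniformly random sign vector $s$, and we bound the average error of an arbitrary procedure. Where needed, fix $k\le n$ with $\tau=\tau_k>0$, and let $\lambda_1,\dots,\lambda_k$ be shattered with margin $\tau$.

**Separable data.** Let $\phi\ge0$ be convex and vanish on $(-\infty,0]$. For each $i\le k$, with probability $1/(2n)$, the sample is $(i,s_i)$ and the loss is $\phi(\tau-s_i\lambda_i(x))$. With the remaining probability, the loss is zero. Shattering provides a point at which all the losses vanish, so $f^*=0$.

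Each index is unobserved with probability $(1-\frac1{2n})^n\ge\frac12$. On that event, $s_i$ is independent of the output. By Jensen's inequality, the conditional expected loss at index $i$ is then at least $\phi(\tau)$. Therefore

$$
\mathbb Ef(\hat x)-f^*\ge\frac k{4n}\,\phi(\tau_k).\tag{9}
$$

Taking $\phi(t)=Gt_+$ proves the lower bound in Theorem 5(a).

**Linear losses.** Take vectors attaining $r_n$ and repeat each three times, obtaining $v_1,\dots,v_{3n}$. The sample is $(i,s_i)$ with $i$ uniform on $[3n]$, and the loss is $-Gs_i\langle v_i,x\rangle$. Since $\mathbb E|\varepsilon_1+\varepsilon_2+\varepsilon_3|=3/2$, inequality (6) gives

$$
-\mathbb Ef^*=\frac G{3n}\,\mathbb E\,h\Big(\sum_{i=1}^{3n}s_iv_i\Big)\ge\frac{Gr_n}2 .
$$

The set $J$ of observed indices is independent of $s$ and has at most $n$ elements. Given the observations, the other signs have mean zero. Hence

$$
-\mathbb Ef(\hat x)=\frac G{3n}\,\mathbb E\Big\langle\sum_{i\in J}s_iv_i,\hat x\Big\rangle\le\frac G{3n}\,\mathbb E\,h\Big(\sum_{i\in J}s_iv_i\Big)\le\frac{Gr_n}3 .
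$$

The error is at least $Gr_n/6$, which proves the lower bound in Theorem 5(b).

**Proof of Theorem 4(b).** In the separable construction, take $\phi(t)=\frac L2t_+^2$. The losses are $L$-smooth and satisfy $\|\nabla F\|_*^2\le2LF$. Thus

$$
\mathbb E\|\nabla F-\nabla f\|_*^2\le4\,\mathbb E\|\nabla F\|_*^2\le8L(f-f^*).
$$

Assumption 3 holds with $\rho=4$ and $\sigma=0$, and (9) gives the first term. The linear construction with $G=\sigma/2$ also satisfies Assumptions 2 and 3, and gives the second term.

It remains to compare the first term with $r_n^2$. For vectors $v_i$ attaining $r_n$, let $W=\{(\langle v_i,x\rangle)_{i\le n}:x\in\Omega\}$. Then $\operatorname{fat}_W(\theta)\le\#\{k\le n:\tau_k\ge\theta\}$. Lemma 9(b) yields

$$
r_n\le\frac C{\sqrt n}\sum_{k=1}^n\frac{\tau_k}{\sqrt k}\le C\log(en)\max_{k\le n}\sqrt{\frac kn}\,\tau_k .\tag{10}
$$

Squaring completes the proof. ∎

**Proof of the lower bound in Theorem 5(c).** Put $q=\min\{1,\Delta/(G\tau)\}$. The $k$-th expression in $\Lambda_n$ equals $G\tau\big(k/n+\sqrt{kq/n}\big)$. If $q\le k/n$, the bound (9) suffices.

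Otherwise, put $\beta=\sqrt{k/(6nq)}<1/2$. Draw each index $i\le k$ with probability $q/k$, together with a label $y\in\{\pm1\}$ of mean $\beta s_i$. The loss is $G(\tau-y\lambda_i(x))_+$. With probability $1-q$, the loss is zero.

The expected loss at index $i$ is always at least $G\tau(1-\beta)$, with equality when $\lambda_i(x)=\tau s_i$. By (2), all these equalities can hold simultaneously. Thus $f^*=qG\tau(1-\beta)\le\Delta$, and Assumption 4 holds. If $s_i\lambda_i(x)\le0$, the expected loss at index $i$ is at least $G\tau$. Therefore

$$
f(x)-f^*\ge\frac qk\,G\tau\beta\cdot\#\{i:s_i\lambda_i(x)\le0\}.
$$

The laws of the $n$ samples under two sign vectors differing in one place have Kullback–Leibler divergence

$$
\frac{nq}k\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3nq\beta^2}k=\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\Pr(s_i\lambda_i(\hat x)\le0)\ge1/4$ for each $i$. The average error is at least $G\tau\sqrt{kq/n}/(4\sqrt6)$. Since $q>k/n$, this is a constant fraction of the $k$-th expression in $\Lambda_n$. ∎

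## D Proofs of the Propositions

**Proof of Proposition 1.** Let $Y=\nabla F(x,\xi)-\nabla F(x^*,\xi)$. Co-coercivity of smooth convex functions, followed by optimality of $x^*$, gives

$$
\mathbb E\|Y\|_*^2\le2L\big[f(x)-f^*-\langle\nabla f(x^*),x-x^*\rangle\big]\le2L[f(x)-f^*].
$$

The gradient noise at $x$ equals $Y-\mathbb EY$ plus the noise at $x^*$. The claim follows from $\mathbb E\|Y-\mathbb EY\|_*^2\le4\,\mathbb E\|Y\|_*^2$ and $\|u+v\|_*^2\le2\|u\|_*^2+2\|v\|_*^2$. ∎

**Proof of Proposition 2.** (a) Suppose that $\tau_k>0$. By (2), the gradients of a family shattered with margin $\tau_k$ are linearly independent. Let $P$ project onto their span. Hadamard's inequality and (2) give $\operatorname{vol}_k(P\Omega)\ge(2\tau_k)^k$. Urysohn's inequality gives $\operatorname{vol}_k(P\Omega)^{1/k}\le C\,\mathbb E\,h(PZ)/k$.

(b) The lower bounds follow by inscribing a cube in the first $k$ coordinates. For the ellipsoid, let $A=\operatorname{diag}(j^{-b})$. Then

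$$
\mathbb E\,h(PZ)=\mathbb E\|APZ\|_2\le\sqrt{\operatorname{tr}(PA^2)}\le\Big(\sum_{j\le k}j^{-2b}\Big)^{1/2}\le C_bk^{1/2-b}.
$$

For the $\ell_1$ ball, the coordinates of $PZ$ have variances $v_j\le1$ that sum to $k$. For $t\ge\sqrt2$,

$$
\Pr(\|PZ\|_\infty>t)\le\sum_{j:\,v_j>0}2e^{-t^2/(2v_j)}\le\sum_j2v_je^{-t^2/2}=2ke^{-t^2/2}.
$$

Thus $w_k\le C\sqrt{\log(2k)}$. Apply (a) in both cases.

(c) For the lower bound, choose $x_i\in\{(i-1)/k,\,i/k\}$ independently for $i\le k$, and set the remaining coordinates to 1.

For the upper bound, take a family shattered with margin $\tau$. The coordinatewise average $\mu=\frac1k\sum_i|\nabla\lambda_i|$ is a measure on $[d]$ of mass at most 1. By the Varshamov–Gilbert bound, there are at least $e^{k/8}$ sign patterns at pairwise Hamming distance at least $k/4$. The corresponding points of $\Omega_{\rm iso}$ are $\tau/2$-separated in $L_1(\mu)$. Monotone functions into $[0,1]$ have $L_1(\mu)$ metric entropy at most $C/\theta$ at radius $\theta$ [21, Theorem 2.7.5]. Hence $k\le C/\tau$.

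Finally, repeating one functional that attains the diameter gives $r_n\ge D/\sqrt{8n}$ for every set. In the Euclidean norm, $r_n\le D/\sqrt n$ by Cauchy–Schwarz. For $\Omega_{\rm iso}$, the first inequality in (10) gives $r_n\le C/\sqrt n$. ∎

**Proof of Proposition 3.** (a) The value of $\delta$ is the standard Frank–Wolfe bound, valid in every norm [1]. Given the samples, the points $x^{(b)}$ are independent with mean $\bar x$. The sequence

$$
y_b=\frac1B\Big(\sum_{l\le b}x^{(l)}+(B-b)\bar x\Big),\qquad b=0,\dots,B,
$$

is a martingale in $\Omega$ from $\bar x$ to $\hat x$, with increments of norm at most $D/B$. By smoothness, each step increases the expectation of $f$ by at most $LD^2/(2B^2)$. Sum over the $B$ steps.

(b) By John's theorem, there is a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$. Conditional independence gives $\mathbb E|\hat x-\bar x|^2\le D^2/B$, and $f$ is $G$-Lipschitz on $\Omega$. When $\|\cdot\|$ is itself Euclidean, the factor $\sqrt d$ is unnecessary. ∎
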